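\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hilb}{\mathcal{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\ep}{\varepsilon}

\begin{document}
\pagestyle{plain}

\title{Regularized genuine multipartite Rains entanglement: a single-copy formula, and attainability by PPT operations for pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murray, Bhattacharya, Cerezo, Lyu, and Wilde bounded the rate of GHZ distillation by two regularizations of their genuine multipartite Rains entanglement (GMRE). We prove that the two bounds coincide for every finite-dimensional state and equal an infimum over matrix polynomials, of unrestricted degree, on a single copy of the system. For pure states of any number of parties, we show that the common value is the least entanglement entropy of a bipartition, and that completely PPT-preserving operations attain it. This determines the GHZ-distillable entanglement of all pure states under these operations, with a strong converse. For mixed states the bipartitions need not determine the rate: we give a four-qubit state whose regularized GMRE is strictly below its bipartite distillable entanglement across every bipartition.
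\end{abstract}

\begin{IEEEkeywords}
Multipartite entanglement, GHZ distillation, Rains bound, regularization, strong converse.
\end{IEEEkeywords}

\section{Introduction}

\textbf{Background and motivation}:
Murray \emph{et al.}~\cite{gmre} extended the Rains relative entropy~\cite{rains} to $k$ parties. They proved that the regularization of the resulting measure, the GMRE, is a weak converse bound for probabilistic approximate GHZ distillation, and that a regularized R\'enyi variant is a strong converse bound~\cite[Theorem~11]{gmre}. The set that defines the GMRE is not closed under tensor products, and they left the removal of the regularization open. In a sequel~\cite{flood} they obtained a single-letter bound from a larger quantity, the hurricane entanglement, which is the least bipartite Rains relative entropy over all cuts. They also evaluated these measures on pairwise independent networks. For two parties, the regularized Rains bound is computable~\cite{fff}, and Lami showed that it can exceed the distillable entanglement under operations that completely preserve positivity of the partial transpose (PPT operations)~\cite{lami}.

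These results raise two questions: what is the regularized GMRE, and when can it be attained? For a pure state the natural candidate is the min-cut entropy. A min-cut formula is known when the target is entanglement between two chosen parties~\cite{svw,how}. A GHZ target requires control of all cuts at once. For three parties this control comes from commuting typical projections~\cite{df}. For four or more parties, Collins proved that the marginals of a pure tensor-power state cannot in general be smoothed simultaneously to their respective entropies~\cite{collins}.

\textbf{Summary of contributions}:
All systems are finite dimensional. We strengthen~\cite[Theorem~11]{gmre} in three ways.
\begin{enumerate}
\item For every state, the regularized GMRE exists as a limit, equals its R\'enyi counterpart, and has a single-copy variational formula (Theorem~\ref{thm:formula}). It is therefore a strong converse bound. The $n$-copy value approximates it within $O(n^{-1/2}\log n)$.
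\item For a mixed state of four qubits, this bound is strictly smaller than the hurricane entanglement. It is in fact smaller than every bound obtained by merging the parties into two groups and applying a bipartite converse, including those of~\cite{lami} (Theorem~\ref{thm:gap}).
\item For every pure state and every $k$, PPT operations distill GHZ states at the min-cut entropy, which equals the regularized GMRE (Theorem~\ref{thm:pure}). This follows from a hashing bound for mixed states (Theorem~\ref{thm:hash}). The main step is an operator union bound (Lemma~\ref{lem:union}), which smooths all marginals to a \emph{common} level below their least entropy, in spite of~\cite{collins}.
\end{enumerate}
Our upper bounds also hold for local operations and classical communication (LOCC). We make no achievability claim for LOCC, for which~\cite{se,irt} develop converses of a different kind.

\section{Preliminaries}

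Let $\hilb=\hilb_1\otimes\cdots\otimes\hilb_k$ with $k\geq2$, and let $\mc{L}(\hilb)$ be its operator space, with inner product $\ip{u}{v}=\Tr[u^\dagger v]$. Logarithms are binary, $H$ is the von Neumann entropy, and $h_2$ is the binary entropy. We set
\[
N\coloneqq\dim\hilb,\qquad M\coloneqq2^{k-1}-1,\qquad g_n\coloneqq(n+1)^{N^2}.
\]
For $X\subseteq[k]$ we write $\hilb_X$ and $\rho_X$ for the corresponding space and marginal. An operator on $n$ copies is called \emph{invariant} if it commutes with permutations of the copies. The index $m$ runs over the $M$ bipartitions, and $T_m$ transposes one side of $m$. The choice of side does not affect spectra.

Let $\mc{T}_m\coloneqq\{\sigma\geq0:\norm{T_m(\sigma)}_1\leq1\}$ and $\mc{T}\coloneqq\operatorname{conv}\bigcup_m\mc{T}_m$. Elements of $\mc{T}$ have trace at most one. With $D$ the quantum relative entropy and $\widetilde D_\alpha$ the sandwiched R\'enyi relative entropy, the GMRE, its R\'enyi variant~\cite[Theorem~1]{gmre}, and the hurricane entanglement~\cite{flood} are
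\[
R(\rho)=\inf_{\tau\in\mc{T}}D(\rho\|\tau),\qquad
\widetilde R_\alpha(\rho)=\inf_{\tau\in\mc{T}}\widetilde D_\alpha(\rho\|\tau),\qquad
R_{\mathrm H}(\rho)=\min_m\inf_{\sigma\in\mc{T}_m}D(\rho\|\sigma).
\]
We use that $\widetilde D_\alpha$ increases from $D$ to the max-relative entropy as $\alpha$ goes from $1$ to $\infty$~\cite{ml}.

Let $\mc{Z}_m\coloneqq\{Z\geq0:\norm{T_m(Z)}_\infty\leq1\}$. For a fixed $m$, both $\mc{T}_m$ and $\mc{Z}_m$ are closed under tensor products, and $\Tr[Z\sigma]\leq1$ for $Z\in\mc{Z}_m$, $\sigma\in\mc{T}_m$. For $B\geq0$, semi-definite duality gives~\cite{wd1,wd2}
\begin{equation}\label{eq:sdp}
\max_{Z\in\mc{Z}_m}\Tr[ZB]=\min_{\sigma\geq B}\norm{T_m(\sigma)}_1,\qquad
\max_{\sigma\in\mc{T}_m}\Tr[\sigma B]=\min_{Z\geq B}\norm{T_m(Z)}_\infty.
\end{equation}

A \emph{selective PPT operation} is a finite instrument $(\mc{P}_x)_x$ for which every $T_m\circ\mc{P}_x\circ T_m$ is completely positive~\cite{ip,gmre}. Let $\Phi^d=\frac1d\sum_{i,j}|i\rangle\langle j|^{\otimes k}$ be the GHZ state, and let $\mc{O}$ be LOCC or PPT. The one-shot probabilistic yield $E_{\mathrm{PD}}^{\mc{O},\ep}(\rho)$ is the supremum of $p\log d$ over instruments in $\mc{O}$ with $\mc{P}_1(\rho)=p\widetilde\Phi$, where $\widetilde\Phi$ is a state and $\Tr[\Phi^d\widetilde\Phi]\geq1-\ep$. Its asymptotic and strong converse rates are
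\[
E^{\mc{O}}_{\mathrm{PD}}(\rho)\coloneqq\inf_{0<\ep<1}\liminf_{n\to\infty}\tfrac1nE_{\mathrm{PD}}^{\mc{O},\ep}(\rho^{\otimes n}),\qquad
\widetilde E^{\mc{O}}_{\mathrm{PD}}(\rho)\coloneqq\sup_{0<\ep<1}\limsup_{n\to\infty}\tfrac1nE_{\mathrm{PD}}^{\mc{O},\ep}(\rho^{\otimes n}).
\]
Requiring $p=1$ in the first rate defines $E_{\mathrm D}^{\mc{O}}$, so that $E_{\mathrm D}^{\mc{O}}\leq E_{\mathrm{PD}}^{\mc{O}}\leq\widetilde E_{\mathrm{PD}}^{\mc{O}}$. The bounds of~\cite[Theorem~11]{gmre} read
\begin{equation}\label{eq:source}
E^{\mc{O}}_{\mathrm{PD}}(\rho)\leq\liminf_{n\to\infty}\tfrac1nR(\rho^{\otimes n}),\qquad
\widetilde E^{\mc{O}}_{\mathrm{PD}}(\rho)\leq\widetilde R^\infty(\rho)\coloneqq\inf_{\alpha>1}\limsup_{n\to\infty}\tfrac1n\widetilde R_\alpha(\rho^{\otimes n}).
\end{equation}
They are stated there for LOCC. The protocol enters their proofs only through the selective PPT monotonicity of $R$ and $\widetilde R_\alpha$~\cite[Theorem~4]{gmre}, so they hold for both classes. Choosing $\tau=\sigma^{\otimes n}$ with $\sigma\in\mc{T}_m$ also shows that
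\begin{equation}\label{eq:hurricane}
\limsup_{n\to\infty}\tfrac1nR(\rho^{\otimes n})\leq\widetilde R^\infty(\rho)\leq R_{\mathrm H}(\rho).
\end{equation}

\section{Single-copy formula for the regularized GMRE}

For $v\in\mc{L}(\hilb)$, define
\[
\nu_m(v)\coloneqq\max_{Z\in\mc{Z}_m}\norm{\sqrt Z\,v}_2,\qquad \nu(v)\coloneqq\min_m\nu_m(v).
\]
Each $\nu_m$ is a norm whose square is the first program in~\eqref{eq:sdp} with $B=vv^\dagger$. Give the unit circle its normalized arc measure, and set
\begin{equation}\label{eq:star}
R_\star(\rho)\coloneqq\inf_{f,E}\ \frac{2}{|E|}\left(\int_E\log\nu(f)+\int_{E^c}\log\norm{f}_2\right).
\end{equation}
Here $f\colon\CC\to\mc{L}(\hilb)$ is a polynomial with $f(0)=\sqrt\rho$, and $E$ is a measurable subset of the circle with measure $|E|>0$.

\begin{theorem}\label{thm:formula}
For every state $\rho$ on $\hilb$,
\begin{equation}\label{eq:formula}
\widetilde E^{\mathrm{LOCC}}_{\mathrm{PD}}(\rho)\leq\widetilde E^{\PPT}_{\mathrm{PD}}(\rho)\leq
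R_\star(\rho)=\lim_{n\to\infty}\tfrac1nR(\rho^{\otimes n})=\widetilde R^\infty(\rho).
\end{equation}
Moreover, there is a constant $C$, depending only on $N$ and $k$, such that for all $n\geq2$,
\begin{equation}\label{eq:speed}
nR_\star(\rho)-C\sqrt n\log n\leq R(\rho^{\otimes n})\leq nR_\star(\rho)+\log g_n.
\end{equation}
\end{theorem}
\begin{proof}
The proof occupies Appendices~\ref{app:tests} and~\ref{app:formula}.
\end{proof}

\begin{remark}
Every pair $(f,E)$ gives a strong converse bound in terms of operators on one copy of $\hilb$. We do not bound the degree of $f$, so~\eqref{eq:star} is not a finite-dimensional program. An approximation with guaranteed error comes from~\eqref{eq:speed}, since $R(\rho^{\otimes n})$ is a convex program.
\end{remark}

\section{Other properties of the regularized GMRE}

\begin{proposition}\label{prop:mono}
If a selective PPT operation maps $\rho$ to $\rho_x$ with probability $p_x$, then $R_\star(\rho)\geq\sum_{x:p_x>0}p_xR_\star(\rho_x)$.
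\end{proposition}
\begin{proof}
This is shown at the end of Appendix~\ref{app:formula}.
\end{proof}

By~\eqref{eq:hurricane}, $R_\star\leq R_{\mathrm H}$. To separate the two, consider the four-qubit states given in terms of Pauli strings by
\begin{equation}\label{eq:example}
\rho(x,y,z)\coloneqq\tfrac1{16}(I+\mathsf{XXXX})(I+\mathsf{ZZZZ})(I+x\,\mathsf{XXII}+y\,\mathsf{YXZI}+z\,\mathsf{ZIZI}),\qquad x^2+y^2+z^2<1.
\end{equation}
Let $E_{\mathrm D,m}$ be the bipartite LOCC-distillable entanglement across $m$.

\begin{theorem}\label{thm:gap}
For $\rho=\rho(\frac12,\frac12,\frac12)$,
\[
R_\star(\rho)<\min_mE_{\mathrm D,m}(\rho)=R_{\mathrm H}(\rho)=h_2\!\left(\tfrac34\right)-h_2\!\left(\tfrac{2+\sqrt3}4\right).
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:gap}.
\end{proof}

A related effect is known in hypothesis testing, where a composite alternative can be harder to reject than each of its members~\cite{msw}.

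\section{Union bound for low-entropy subspaces}

Fix $n$. For nonempty $X\subseteq[k]$, let $\omega_X$ be the universal symmetric state~\cite{hayashi,ckr}, that is, the marginal on $\hilb_X^{\otimes n}$ of the maximally mixed state on $\operatorname{Sym}^n(\hilb_X\otimes\hilb_X)$. It is invariant. It commutes with $U^{\otimes n}$ for every unitary $U$ on $\hilb_X$, and hence with every invariant operator on $\hilb_X^{\otimes n}$. An invariant $B\geq0$ on $\hilb_X^{\otimes n}$ has a symmetric purification, so $B\leq g_n\Tr[B]\,\omega_X$.

Let $\Pi_X(t)$ be the spectral projection of $\omega_X$ onto eigenvalues above $1/t$. It has rank at most $t$. Compressing the last inequality by $I-\Pi_X(t)$ gives, for invariant $B\geq0$,
\begin{equation}\label{eq:flat}
B\,\Pi_X(t)=0\quad\Longrightarrow\quad\norm{B}_\infty\leq g_n\Tr[B]/t.
\end{equation}
Furthermore,
\begin{equation}\label{eq:typical}
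\lim_{n\to\infty}\Tr[\rho_X^{\otimes n}\,\Pi_X(2^{ns})]=\begin{cases}0&\text{if }s<H(\rho_X),\\1&\text{if }s>H(\rho_X).\end{cases}
\end{equation}
The first case follows from the rank bound, because the typical eigenvalues of $\rho_X^{\otimes n}$ are $2^{-nH(\rho_X)+o(n)}$. For the second, \eqref{eq:flat} gives $\rho_X^{\otimes n}(I-\Pi_X(2^{ns}))\leq g_n2^{-ns}I$, while the typical subspace has dimension $2^{nH(\rho_X)+o(n)}$.

The next lemma expresses monogamy of entanglement. It plays the role that bounds on recoupling coefficients play in the proof of weak monotonicity in~\cite{csw}. Identity factors are left implicit from now on.

\begin{lemma}\label{lem:monogamy}
If $P$ is a projection on $AB$ and $P'$ is a projection on $BC$, then
$\norm{PP'}_\infty^2\leq\norm{\Tr_BP}_\infty\norm{\Tr_BP'}_\infty$.
\end{lemma}
\begin{proof}
Write $P=VV^\dagger$ and $P'=WW^\dagger$ with isometries $V=\sum_bV_b\otimes|b\rangle$ and $W=\sum_b|b\rangle\otimes W_b$, where $(|b\rangle)_b$ is an orthonormal basis of $B$. By the operator Cauchy--Schwarz inequality,
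\[
\norm{PP'}_\infty^2=\Bigl\|\sum_b(I\otimes W_b)(V_b^\dagger\otimes I)\Bigr\|_\infty^2
\leq\Bigl\|\sum_bW_bW_b^\dagger\Bigr\|_\infty\Bigl\|\sum_bV_bV_b^\dagger\Bigr\|_\infty.
\]
The last two sums are $\Tr_BP'$ and $\Tr_BP$.
\end{proof}

Call a family $\mc{F}$ of nonempty subsets of $[k]$ \emph{hereditary} if it contains every nonempty subset of each of its members.

\begin{lemma}\label{lem:union}
Let $\mc{F}$ be hereditary, $t>0$, and $L\coloneqq2|\mc{F}|g_n$. Put $t_X\coloneqq tL^{-|X|}$ and $\Pi_X\coloneqq\Pi_X(t_X)$. Let $Q$ be the projection of $\hilb^{\otimes n}$ onto the sum of the ranges of the $\Pi_X$, $X\in\mc{F}$. Then
\[
Q\leq2\sum_{X\in\mc{F}}\Pi_X.
\]
\end{lemma}

No such bound holds for arbitrary projections, whose ranges may meet at small angles. The proof is an operator version of the uncrossing of extreme sets in graph connectivity~\cite{ni}. It ends with the squaring argument used for spectral gaps of spin chains~\cite{fnw}.

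\begin{proof}
For $X\in\mc{F}$, let $Q_X$ be the support projection of $\sum_{\emptyset\neq Y\subsetneq X}\Pi_Y$ on $\hilb_X^{\otimes n}$, with $Q_X=0$ if $|X|=1$. Since $Q_X$ is invariant, it commutes with $\Pi_X$. Thus
\[
P_X\coloneqq\Pi_X(I-Q_X)
\]
is an invariant projection on $\hilb_X^{\otimes n}$ of rank at most $t_X$. The range of $\Pi_X$ lies in the sum of the ranges of $P_X$ and $Q_X$. Because $\mc{F}$ is hereditary, induction on $|X|$ shows that $Q$ is the support projection of $G\coloneqq\sum_{X\in\mc{F}}P_X$.

For $\emptyset\neq Y\subsetneq X$ we have $P_X\Pi_Y=0$, and so $(\Tr_{X\setminus Y}P_X)\Pi_Y=0$. By~\eqref{eq:flat},
\begin{equation}\label{eq:marginal}
\norm{\Tr_{X\setminus Y}P_X}_\infty\leq g_nt_X/t_Y\leq\eta,\qquad\eta\coloneqq\frac{g_n}{L}=\frac1{2|\mc{F}|}.
\end{equation}
We claim that, for distinct $X,Y\in\mc{F}$,
\begin{equation}\label{eq:anti}
P_XP_Y+P_YP_X\geq-\eta(P_X+P_Y).
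\end{equation}
If $X$ and $Y$ are disjoint, the projections commute and the left side is positive semi-definite. If one set contains the other, the left side is zero. Otherwise $X\cap Y$, $X\setminus Y$, and $Y\setminus X$ are all nonempty. Lemma~\ref{lem:monogamy} with $B=X\cap Y$ and~\eqref{eq:marginal} then give $\norm{P_XP_Y}_\infty\leq\eta$. Hence, for every vector $u$,
\[
2|\ip{u}{P_XP_Yu}|\leq2\eta\norm{P_Xu}\norm{P_Yu}\leq\eta\ip{u}{(P_X+P_Y)u},
\]
which proves~\eqref{eq:anti}.

Summing~\eqref{eq:anti} over unordered pairs gives $G^2\geq(1-\eta|\mc{F}|)G=G/2$. Every nonzero eigenvalue of $G$ is therefore at least $1/2$, and $Q\leq2G\leq2\sum_X\Pi_X$.
\end{proof}

\section{Lower bound on GHZ-distillable entanglement}

We first turn tests into protocols, following the bipartite construction of Rains~\cite{rains}; see~\cite{ip} for earlier multipartite PPT protocols. For the bipartition $m=X|X^c$, let
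\[
F_m\coloneqq d\,T_m(\Phi^d)=\sum_{i,j}|i\rangle\langle j|^{\otimes X}\otimes|j\rangle\langle i|^{\otimes X^c}.
\]
This operator is Hermitian, and $F_m^2$ is a diagonal projection of rank $d^2$. So $\kappa\coloneqq\frac1{Md^2}\sum_mF_m^2$ is a state fixed by every partial transpose. For $0\leq A\leq I$, define the channel
\[
\Lambda_A(\cdot)\coloneqq\Tr[A(\cdot)]\,\Phi^d+\Tr[(I-A)(\cdot)]\,\kappa.
\]
On input $\rho$, its output has GHZ fidelity at least $\Tr[A\rho]$.

\begin{lemma}\label{lem:channel}
If $\norm{T_m(A)}_\infty\leq1/(Md+1)$ for every $m$, then $\Lambda_A$ is a PPT operation.
\end{lemma}
\begin{proof}
Put $\lambda=1/(Md+1)$ and $B=T_m(A)^{\mathsf T}$. The Choi operator of $T_m\circ\Lambda_A\circ T_m$ is
\[
B\otimes\frac{F_m}d+(I-B)\otimes\kappa\geq\left(-\frac\lambda d+\frac{1-\lambda}{Md^2}\right)I\otimes F_m^2=0.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hash}
Let $\mc{F}$ be a hereditary family that contains at least one side of every bipartition. For every state $\rho$,
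\[
E_{\mathrm D}^{\PPT}(\rho)\geq\min_{X\in\mc{F}}H(\rho_X)-H(\rho).
\]
\end{theorem}
\begin{proof}
We may assume that the right side is positive. Choose $H(\rho)<s_1<s_2<\min_{X\in\mc{F}}H(\rho_X)$, and apply Lemma~\ref{lem:union} with $t=2^{ns_2}$. The projection $Q$ is invariant, so it commutes with $\Pi\coloneqq\Pi_{[k]}(2^{ns_1})$. Hence $A\coloneqq\Pi(I-Q)$ is an invariant projection of rank at most $2^{ns_1}$. Since $\Pi_X\leq\Pi_X(2^{ns_2})$, Lemma~\ref{lem:union} and~\eqref{eq:typical} yield
\[
\Tr[(I-A)\rho^{\otimes n}]\leq\Tr[(I-\Pi)\rho^{\otimes n}]+2\sum_{X\in\mc{F}}\Tr[\Pi_X\rho_X^{\otimes n}]\longrightarrow0.
\]

Write a given bipartition as $m=X|X^c$ with $X\in\mc{F}$. The two maps $B\mapsto\Tr[B]I\pm B^{\mathsf T}$ are completely positive, because their Choi operators are the identity plus or minus the swap. Applying them to the $X^c$ part of $A$ gives $\norm{T_m(A)}_\infty\leq\norm{\Tr_{X^c}A}_\infty$. As $A\Pi_X=0$, it follows from~\eqref{eq:flat} that
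\[
\norm{T_m(A)}_\infty\leq g_n2^{ns_1}/t_X\leq g_nL^k\,2^{-n(s_2-s_1)}.
\]
The factor $g_nL^k$ is polynomial in $n$. For $0<r<s_2-s_1$ and all large $n$, Lemma~\ref{lem:channel} therefore applies with $d=\lceil2^{nr}\rceil$. Every such rate $r$ is achievable, and the theorem follows.
\end{proof}

\begin{theorem}\label{thm:pure}
For every pure state $\psi$ of $k\geq2$ parties,
\[
E_{\mathrm D}^{\PPT}(\psi)=E_{\mathrm{PD}}^{\PPT}(\psi)=\widetilde E_{\mathrm{PD}}^{\PPT}(\psi)
=\lim_{n\to\infty}\tfrac1nR(\psi^{\otimes n})=\min_{\emptyset\neq X\subsetneq[k]}H(\psi_X).
\]
\end{theorem}
\begin{proof}
Let $h$ be the minimum on the right. Take $\mc{F}$ to consist of the nonempty subsets of $[k-1]$. Since $H(\psi)=0$, Theorem~\ref{thm:hash} gives $E_{\mathrm D}^{\PPT}(\psi)\geq h$. Dephasing $\psi$ in the Schmidt basis of a minimizing cut $m$ gives $\sigma\in\mc{T}_m$ with $D(\psi\|\sigma)=h$, so $R_{\mathrm H}(\psi)\leq h$. Now~\eqref{eq:source} and~\eqref{eq:hurricane} force all the equalities.
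\end{proof}

\begin{remark}
In this proof $\sigma^{\otimes n}$ is biseparable, and all biseparable states lie in $\mc{T}$. So the regularized relative entropy from a pure state to the biseparable states also equals the min-cut entropy.
\end{remark}

For mixed states, PPT operations do not always attain $R_\star$, even when $k=2$~\cite{lami}. A larger class of channels does.

\begin{proposition}\label{prop:preserving}
For every state $\rho$, the optimal rate of GHZ distillation by channels that map $\mc{T}$ into $\mc{T}$ is $R_\star(\rho)$. At every higher rate, the fidelity decays exponentially.
\end{proposition}
\begin{proof}
Let $0<r<R_\star(\rho)$ and $d=\lceil2^{nr}\rceil$, and take $A$ from Lemma~\ref{lem:test} in Appendix~\ref{app:tests}. The fidelity of $\Lambda_A$ tends to one. For large $n$ and every $\tau\in\mc{T}$, we have $\Lambda_A(\tau)=x\Phi^d+y\kappa$ with $0\leq x\leq1/(Md+1)$ and $0\leq y\leq1-x$. At $y=0$ the partial transpose has trace norm $xd\leq1$. At $y=1-x$ it is positive semi-definite with unit trace. By convexity, $\Lambda_A(\tau)\in\mc{T}$.

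Conversely, if such a channel reaches fidelity $F$, then data processing and~\cite[Lemma~9]{gmre} give $\widetilde R_\alpha(\rho^{\otimes n})\geq\log d+\frac\alpha{\alpha-1}\log F$ for $\alpha>1$. Since $\widetilde R^\infty=R_\star$, this forces exponential decay at rates above $R_\star(\rho)$.
\end{proof}

\section{Conclusion}

The two regularized bounds of~\cite{gmre} are one quantity, and that quantity has a single-copy formula. On pure states it is the min-cut entropy and the exact rate of GHZ distillation under PPT operations. On mixed states it can be smaller than every bipartite bound. We leave open whether~\eqref{eq:star} reduces to a finite-dimensional program, and whether the separation of Theorem~\ref{thm:gap} occurs for three parties.

\begin{thebibliography}{99}
\bibitem{gmre} H.~S. Murray, S.~Bhattacharya, M.~Cerezo, L.~Lyu, and M.~M. Wilde, ``Genuine multipartite Rains entanglement,'' arXiv:2601.09590, 2026.
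\bibitem{rains} E.~M. Rains, ``A semidefinite program for distillable entanglement,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, p.~2921, 2001.
\bibitem{flood} H.~S. Murray, S.~Bhattacharya, M.~Cerezo, L.~Lyu, and M.~M. Wilde, ``Flood of multipartite Rains entanglement,'' arXiv:2608.11406, 2026.
\bibitem{fff} K.~Fang, H.~Fawzi, and O.~Fawzi, ``Efficient approximation of regularized relative entropies and applications,'' arXiv:2502.15659, 2025.
\bibitem{lami} L.~Lami, ``On PPT entanglement distillation,'' arXiv:2610.12454, 2026.
\bibitem{svw} J.~A. Smolin, F.~Verstraete, and A.~Winter, ``Entanglement of assistance and multipartite state distillation,'' \emph{Phys. Rev. A}, vol.~72, 052317, 2005.
\bibitem{how} M.~Horodecki, J.~Oppenheim, and A.~Winter, ``Quantum state merging and negative information,'' \emph{Commun. Math. Phys.}, vol.~269, p.~107, 2007.
\bibitem{df} L.~Drescher and O.~Fawzi, ``On simultaneous min-entropy smoothing,'' in \emph{Proc. IEEE ISIT}, 2013.
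\bibitem{collins} B.~Collins, ``The failure of simultaneous quantum typicality,'' arXiv:2609.25726, 2026.
\bibitem{se} S.~Shekhar and D.~Elkouss, ``An entanglement monotone for GHZ distillation,'' arXiv:2611.37558, 2026.
\bibitem{irt} M.~Ishihara, W.~Roga, and M.~Takeoka, ``Fundamental limits of multipartite entanglement and common key distribution in quantum networks,'' arXiv:2611.38674, 2026.
\bibitem{ml} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel, ``On quantum R\'enyi entropies: A new generalization and some properties,'' \emph{J. Math. Phys.}, vol.~54, 122203, 2013.
\bibitem{wd1} X.~Wang and R.~Duan, ``Improved semidefinite programming upper bound on distillable entanglement,'' \emph{Phys. Rev. A}, vol.~94, 050301, 2016.
\bibitem{wd2} X.~Wang and R.~Duan, ``Nonadditivity of Rains' bound for distillable entanglement,'' \emph{Phys. Rev. A}, vol.~95, 062322, 2017.
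\bibitem{ip} S.~Ishizaka and M.~B. Plenio, ``Multiparticle entanglement manipulation under positive partial transpose preserving operations,'' \emph{Phys. Rev. A}, vol.~71, 052303, 2005.
\bibitem{msw} M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, p.~1032, 2022.
\bibitem{hayashi} M.~Hayashi, ``Universal coding for classical-quantum channel,'' \emph{Commun. Math. Phys.}, vol.~289, p.~1087, 2009.
\bibitem{ckr} M.~Christandl, R.~K\"onig, and R.~Renner, ``Postselection technique for quantum channels with applications to quantum cryptography,'' \emph{Phys. Rev. Lett.}, vol.~102, 020504, 2009.
\bibitem{csw} M.~Christandl, M.~B. \c{S}ahino\u{g}lu, and M.~Walter, ``Recoupling coefficients and quantum entropies,'' \emph{Ann. Henri Poincar\'e}, vol.~19, p.~385, 2018.
\bibitem{ni} H.~Nagamochi and T.~Ibaraki, \emph{Algorithmic Aspects of Graph Connectivity}. Cambridge University Press, 2008.
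\bibitem{fnw} M.~Fannes, B.~Nachtergaele, and R.~F. Werner, ``Finitely correlated states on quantum spin chains,'' \emph{Commun. Math. Phys.}, vol.~144, p.~443, 1992.
\bibitem{poletsky} E.~A. Poletsky, ``Plurisubharmonic functions as solutions of variational problems,'' \emph{Proc. Sympos. Pure Math.}, vol.~52, part~1, p.~163, 1991.
\bibitem{ot} T.~Ohsawa and K.~Takegoshi, ``On the extension of $L^2$ holomorphic functions,'' \emph{Math. Z.}, vol.~195, p.~197, 1987.
\bibitem{range} R.~M. Range, \emph{Holomorphic Functions and Integral Representations in Several Complex Variables}. Springer, 1986.
\bibitem{demailly} J.-P. Demailly, ``Regularization of closed positive currents and intersection theory,'' \emph{J. Algebraic Geom.}, vol.~1, p.~361, 1992.
\bibitem{finski} S.~Finski, ``Submultiplicative norms and filtrations on section rings,'' arXiv:2210.03039, 2022.
\bibitem{bt} S.~Beigi and M.~Tomamichel, ``Strong converses for quantum channel capacities from blowing-up lemmata,'' arXiv:2609.11771, 2026.
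\bibitem{gjl} M.~Gao, Z.~Ji, and C.~Liu, ``A generalized Stein lemma for quantum channels,'' arXiv:2609.30762, 2026.
\bibitem{fc} C.~A. Fuchs and C.~M. Caves, ``Mathematical techniques for quantum communication theory,'' \emph{Open Syst. Inf. Dyn.}, vol.~3, p.~345, 1995.
\bibitem{dw} I.~Devetak and A.~Winter, ``Distillation of secret key and entanglement from quantum states,'' \emph{Proc. R. Soc. A}, vol.~461, p.~207, 2005.
\end{thebibliography}

\appendices
\numberwithin{equation}{section}

\section{Hypothesis tests from the single-copy formula}\label{app:tests}

We use three results from complex analysis in $\CC^p$.
\begin{itemize}
\item \emph{Poletsky's theorem}~\cite{poletsky}. If $\varphi\colon\CC^p\to[-\infty,\infty)$ is upper semicontinuous, then $v\mapsto\inf_f\int\varphi(f)$ is plurisubharmonic or identically $-\infty$. The integral is over the unit circle, and $f$ ranges over maps holomorphic near the closed unit disc with $f(0)=v$. By Taylor approximation and Fatou's lemma, polynomials $f$ suffice.
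\item \emph{The Ohsawa--Takegoshi theorem}~\cite{ot}. A square-integrable holomorphic function on a complex hyperplane section of a bounded pseudoconvex domain has a holomorphic extension to the domain. The $L^2$ norm grows by at most a factor that depends only on a bound for the diameter.
\item \emph{The Cauchy--Leray formula}~\cite[Sec.~IV.3]{range}. Let $\Omega$ be a bounded convex domain with smooth boundary and defining function $\chi$. For a polynomial $P$ and $v\in\Omega$,
\begin{equation}\label{eq:leray}
P(v)=\int_{\partial\Omega}\frac{P(\zeta)\,d\mu(\zeta)}{\ip{\xi_\zeta}{\zeta-v}^p},\qquad
\ip{\xi_\zeta}{v}\coloneqq\sum_j\frac{\partial\chi}{\partial\zeta_j}(\zeta)\,v_j,\qquad
d\mu\coloneqq\frac{\partial\chi\wedge(\bar\partial\partial\chi)^{p-1}}{(2\pi i)^p}.
\end{equation}
The density of $\mu$ is a positive multiple of the Levi determinant, so $\mu\geq0$ by convexity.
\end{itemize}

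Throughout, $p=N^2$ and $a\coloneqq\sqrt\rho$. The letter $C$ denotes constants that depend only on $N$ and $k$ and may change from line to line. We have $I\in\mc{Z}_m$, and $\Tr Z\leq N$ for $Z\in\mc{Z}_m$. Therefore
\begin{equation}\label{eq:equiv}
\norm{v}_2\leq\nu_m(v)\leq\sqrt N\norm{v}_2\qquad(v\in\mc{L}(\hilb)).
\end{equation}
Subharmonicity gives $\int\log\norm f_2\geq\log\norm{f(0)}_2$. Together with the choice of a constant $f$, this shows $0\leq R_\star(\rho)\leq\log N$.

For $r\geq0$, define
\[
\varphi_r(v)\coloneqq\min\{\log\norm v_2,\ \log\nu(v)-r/2\},\qquad
U_r(v)\coloneqq\inf_{f(0)=v}\int\varphi_r(f),
\]
where $f$ is a polynomial. Then $\log\norm v_2-r/2\leq U_r(v)\leq\varphi_r(v)$. By Poletsky's theorem $U_r$ is plurisubharmonic, and by the mean value inequality it dominates every plurisubharmonic minorant of $\varphi_r$. Like $\varphi_r$, it satisfies $U_r(cvW)=U_r(v)+\log|c|$ for scalars $c\neq0$ and unitaries $W$. For $f(0)=a$,
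\[
\int\varphi_r(f)=\min_E\left(\int_E\log\nu(f)+\int_{E^c}\log\norm f_2-\frac r2|E|\right),
\]
and the expression in parentheses is nonnegative when $|E|=0$. Since $U_r(a)\leq0$, comparison with~\eqref{eq:star} gives
\begin{equation}\label{eq:threshold}
U_r(a)=0\ \text{ if }r\leq R_\star(\rho),\qquad U_r(a)<0\ \text{ if }r>R_\star(\rho).
\end{equation}

The first lemma follows Demailly's method of approximating plurisubharmonic functions~\cite{demailly}.

\begin{lemma}\label{lem:poly}
Let $r=R_\star(\rho)$ and $n\geq2$. There is a homogeneous polynomial $P$ of degree $n$ on $\mc{L}(\hilb)$ with $P(a)=1$ and $|P(v)|\leq Cn^p\,2^{n\varphi_r(v)}$ for all $v$.
\end{lemma}
\begin{proof}
The set $\Omega=\{U_r<0\}$ is a balanced pseudoconvex domain inside the Euclidean ball of radius $\sqrt N$. The same holds for its sections by linear subspaces. By~\eqref{eq:threshold}, $\Omega\cap\CC a=\{za:|z|<1\}$. Extend the function $za\mapsto z^n$ to $\Omega$ by $p-1$ applications of the Ohsawa--Takegoshi theorem along a flag of subspaces. The extension $F$ has $\norm F_{L^2(\Omega)}\leq C$. Its homogeneous part
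\[
P(v)=\frac1{2\pi}\int_0^{2\pi}e^{-in\theta}F(e^{i\theta}v)\,d\theta
\]
is a polynomial with $P(a)=1$ and $\norm P_{L^2(\Omega)}\leq C$.

Suppose that $\varphi_r(v)\leq0$. Then $v$ belongs to one of the convex bodies $\{\norm\cdot_2\leq1\}$ or $\{\nu_m\leq2^{r/2}\}$. The interior of this body lies in $\Omega$ and, by~\eqref{eq:equiv}, contains the open ball of radius $N^{-1/2}$ about zero. By convexity, $\Omega$ contains the open ball of radius $N^{-1/2}/n$ about $(1-1/n)v$. The mean value inequality on that ball gives $(1-1/n)^n|P(v)|\leq Cn^p$. As $(1-1/n)^n\geq1/4$, homogeneity completes the proof.
\end{proof}

For a norm $\beta$ on $\mc{L}(\hilb)$, let $K_\beta$ be the unit ball of the dual norm. On $\mc{L}(\hilb)^{\otimes n}$, define the projective norm
\[
\pi_\beta(w)\coloneqq\inf\Bigl\{\sum_j|c_j|:w=\sum_jc_j\,\xi_{j1}\otimes\cdots\otimes\xi_{jn},\ \xi_{ji}\in K_\beta\Bigr\}.
\]
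With a subexponential factor in place of $g_n$, the next lemma is due to Finski~\cite[Theorem~3.13]{finski}.

\begin{lemma}\label{lem:proj}
Every symmetric tensor $w$ satisfies $\pi_\beta(w)\leq g_n\max_{\beta(v)\leq1}|\ip{w}{v^{\otimes n}}|$.
\end{lemma}
\begin{proof}
Every norm can be approximated, within a factor arbitrarily close to one, by norms of the form $(\sum_j|\ip{\xi_j}{v}|^{2q})^{1/2q}$ with a finite sum and an integer $q$. So we may assume that $\beta$ is smooth away from zero. Apply~\eqref{eq:leray} with $\chi=\beta^2-1$. For $\beta(\zeta)=1$, homogeneity gives $\ip{\xi_\zeta}\zeta=1$. The directional derivative of $\beta$ at $\zeta$ along $v$ is $\operatorname{Re}\ip{\xi_\zeta}v\leq\beta(v)$, so $\xi_\zeta\in K_\beta$. Taking $P=1$ and $v=0$ shows that $\mu$ is a probability measure.

Now take $P(v)=\ip w{v^{\otimes n}}$, expand $(1-\ip{\xi_\zeta}v)^{-p}$, and compare terms of degree $n$. Since tensor powers span the symmetric tensors,
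\[
w=\binom{n+p-1}n\int\overline{P(\zeta)}\,\xi_\zeta^{\otimes n}\,d\mu(\zeta).
\]
The binomial coefficient is at most $g_n$.
\end{proof}

On any number of copies, the dual unit ball of $\nu_m$ is
\begin{equation}\label{eq:dualball}
K_{\nu_m}=\{\sqrt Z\,u:Z\in\mc{Z}_m,\ \norm u_2\leq1\}.
\end{equation}
Indeed, the set on the right is compact and has support function $\nu_m$. It is convex, because $\xi$ belongs to it exactly when some $Z\in\mc{Z}_m$ satisfies $|\ip\xi v|^2\leq\Tr[v^\dagger Zv]$ for all $v$. By~\eqref{eq:dualball}, these balls are closed under tensor products. Hence $\pi_{\nu_m}(w)\leq1$ implies that $w$ lies in the $n$-copy ball $K_{\nu_m}$.

The following proof approximates the projection onto a tensor power by a polynomial of low degree, a device used for strong converses in~\cite{bt,gjl}.

\begin{lemma}\label{lem:test}
For every $n\geq2$, there is an operator $0\leq A\leq I$ on $\hilb^{\otimes n}$ with
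\[
\Tr[A\rho^{\otimes n}]\geq1-\frac4n,\qquad\max_{\tau\in\mc{T}}\Tr[A\tau]\leq2^{-nR_\star(\rho)+C\sqrt n\log n}.
\]
\end{lemma}
\begin{proof}
Put $r=R_\star(\rho)$, and write the polynomial of Lemma~\ref{lem:poly} as $\ip{w_0}{v^{\otimes n}}$ with $w_0$ symmetric. Lemma~\ref{lem:proj}, applied to $\norm\cdot_2$ and to each $\nu_m$, gives
\[
\ip{w_0}{a^{\otimes n}}=1,\qquad\norm{w_0}_2\leq n^C,\qquad\pi_{\nu_m}(w_0)\leq n^C2^{-nr/2}.
\]

Let $\Theta(v)=\ip av\,a$. Since $a\in K_{\nu_m}$ and $\nu_m(a)\leq\sqrt N$, this projection maps $K_{\nu_m}$ into $\sqrt NK_{\nu_m}$. Let $\Theta_i$ act on the $i$th factor, and put $J=\frac1{n-1}\sum_i\Theta_i$. Then $J$ has operator norm at most $2\sqrt N$ with respect to $\pi_{\nu_m}$. With respect to the Hilbert--Schmidt inner product, $J$ is self-adjoint. It has eigenvalue $\frac n{n-1}$ on $a^{\otimes n}$ and spectrum in $[0,1]$ on the orthogonal complement.

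The Chebyshev polynomial $\mathsf C_\ell$ is bounded by one in absolute value on $[0,1]$, and
\[
\mathsf C_\ell\!\left(\tfrac n{n-1}\right)\geq\max\left\{1,\tfrac12(1+n^{-1/2})^\ell\right\}.
\]
The recurrence $\mathsf C_{\ell+1}(x)=2x\mathsf C_\ell(x)-\mathsf C_{\ell-1}(x)$ shows that $\mathsf C_\ell(J)$ has norm at most $(6\sqrt N)^\ell$ with respect to $\pi_{\nu_m}$. For a suitable $\ell\leq C\sqrt n\log n$, the operator $w\coloneqq\mathsf C_\ell(J)w_0/\mathsf C_\ell(\frac n{n-1})$ thus satisfies
\[
\norm{w-a^{\otimes n}}_2\leq\frac1n,\qquad\pi_{\nu_m}(w)\leq\lambda\coloneqq2^{-nr/2+C\sqrt n\log n}\quad\text{for all }m.
\]
In particular, $\norm{ww^\dagger-\rho^{\otimes n}}_1\leq3/n$. For each $m$ we can write $w=\lambda\sqrt{Z_m}\,u_m$ as in~\eqref{eq:dualball}.

Let $\tau=\sum_mc_m\sigma_m$ be a convex combination with $\sigma_m\in\mc{T}_m$. H\"older's inequality gives $\norm{w^\dagger\sqrt{\sigma_m}}_1\leq\lambda(\Tr[Z_m\sigma_m])^{1/2}\leq\lambda$. The operator $w^\dagger\sqrt\tau$ has the same nonzero singular values as the block row $(w^\dagger\sqrt{c_m\sigma_m})_m$. So the root fidelity of $ww^\dagger$ and $\tau$ is $\norm{w^\dagger\sqrt\tau}_1\leq M\lambda$.

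Some measurement attains the root fidelity~\cite{fc}. Its outcome weights $p_x$ for $ww^\dagger$ and $q_x$ for $\tau$ satisfy $\sum_x\sqrt{p_xq_x}\leq M\lambda$. Accept the outcome $x$ when $\sqrt{q_x}\leq nM\lambda\sqrt{p_x}$. The rejected outcomes have total $p$-weight at most $1/n$, and the accepted ones have total $q$-weight at most $nM^2\lambda^2$. This gives a test with the required bounds for each fixed $\tau$. The tests with $\Tr[A\rho^{\otimes n}]\geq1-4/n$ form a compact convex set, as does $\mc{T}$. The minimax theorem therefore supplies one test for all $\tau$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:formula} and Proposition~\ref{prop:mono}}\label{app:formula}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
\emph{Lower bound on the GMRE.}
For $\tau\in\mc{T}$ and any test $A$, data processing and $\Tr\tau\leq1$ give
\[
D(\rho^{\otimes n}\|\tau)\geq-\Tr[A\rho^{\otimes n}]\log\Tr[A\tau]-1.
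\]
Lemma~\ref{lem:test} and $0\leq R_\star(\rho)\leq\log N$ now imply the first inequality of~\eqref{eq:speed}.

\emph{Upper bound on the R\'enyi regularization.}
Let $r>R_\star(\rho)$, so that $\gamma\coloneqq-U_r(a)>0$. On $\mc{L}(\hilb^{\otimes n})$, consider the norm
\[
\Gamma(v)\coloneqq\min\Bigl\{\norm{v_0}_2+2^{-nr/2}\sum_m\nu_m(v_m):v=v_0+\sum_mv_m\Bigr\}.
\]
The first identity in~\eqref{eq:sdp} gives $\nu_m(v^{\otimes n})\leq\nu_m(v)^n$, so $\Gamma(v^{\otimes n})\leq2^{n\varphi_r(v)}$. Choose $w$ of dual norm one with $\ip w{a^{\otimes n}}=\Gamma(a^{\otimes n})$. Then $v\mapsto\frac1n\log|\ip w{v^{\otimes n}}|$ is a plurisubharmonic minorant of $\varphi_r$, and so it lies below $U_r$. Thus $\Gamma(a^{\otimes n})\leq2^{-n\gamma}$.

Take an optimal decomposition of $a^{\otimes n}$, and set $v'=\sum_mv_m$, $B_0=v_0v_0^\dagger$, and $B_1=v'v'^\dagger$. Then
\[
\rho^{\otimes n}\leq2(B_0+B_1),\qquad\Tr B_0\leq2^{-2n\gamma},\qquad\Tr B_1\leq4,\qquad\sum_m\nu_m(v_m)^2\leq2^{nr}.
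\]
By~\eqref{eq:sdp}, there is $\tau_0\in\mc{T}$ with $B_1\leq M\sum_mv_mv_m^\dagger\leq M2^{nr}\tau_0$. Put $\tau=\frac12(\tau_0+N^{-n}I)\in\mc{T}$. For $\alpha>1$, let
\[
\Psi(B)\coloneqq\bigl\|\tau^{\frac{1-\alpha}{2\alpha}}B\,\tau^{\frac{1-\alpha}{2\alpha}}\bigr\|_\alpha.
\]
This is a norm that is monotone on positive operators. Since $\widetilde D_\alpha$ is at most the max-relative entropy, $0\leq B\leq c\tau$ implies $\Psi(B)^\alpha\leq c^{\alpha-1}\Tr B$. Consequently,
\[
\Psi(B_0)^\alpha\leq(2N^n)^{\alpha-1}2^{-2n\gamma},\qquad\Psi(B_1)^\alpha\leq4(2M2^{nr})^{\alpha-1}.
\]
Fix $\alpha>1$ with $(\alpha-1)\log N\leq2\gamma$. The first quantity is then bounded in $n$, and
\[
\widetilde R_\alpha(\rho^{\otimes n})\leq\frac\alpha{\alpha-1}\log\bigl(2\Psi(B_0)+2\Psi(B_1)\bigr)\leq nr+O(1).
\]
Hence $\widetilde R^\infty(\rho)\leq R_\star(\rho)$. Together with the lower bound, \eqref{eq:source}, and~\eqref{eq:hurricane}, this proves~\eqref{eq:formula}.

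\emph{Upper bound for finite $n$.}
Here we adapt the polar-set argument of Fang, Fawzi, and Fawzi~\cite{fff}. Let $h(Y)\coloneqq\max_{\tau\in\mc{T}}\Tr[Y\tau]$, and define
\[
\underline R(\rho)\coloneqq\sup\{\Tr[\rho\log Y]:Y>0,\ h(Y)\leq1\}.
\]
Measuring in an eigenbasis of $Y$ shows that $\underline R\leq R$. By~\eqref{eq:sdp}, $h(Y)\leq1$ holds exactly when, for each $m$, some $Z\in\mc{Z}_m$ dominates $Y$. This condition is preserved by tensor products, so $\underline R$ is superadditive on tensor products. We claim that
\begin{equation}\label{eq:measured}
\underline R(\rho^{\otimes n})\geq R(\rho^{\otimes n})-\log g_n.
\end{equation}

The invariant operators form a space of dimension at most $g_n$, so an invariant $\tau\in\mc{T}$ has at most $g_n$ distinct eigenvalues. Let $\hat\rho$ be the pinching of $\rho^{\otimes n}$ by its eigenspaces. Then $\rho^{\otimes n}\leq g_n\hat\rho$, and therefore
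\[
D(\rho^{\otimes n}\|\tau)=D(\rho^{\otimes n}\|\hat\rho)+D(\hat\rho\|\tau)\leq\log g_n+D(\hat\rho\|\tau).
\]
Taking $Y$ to be a function of the commuting pair $(\hat\rho,\tau)$ gives
\[
\sup_{Y>0\text{ invariant}}\bigl\{\Tr[\rho^{\otimes n}\log Y]+(1-\Tr[Y\tau])\log e\bigr\}\geq D(\hat\rho\|\tau)\geq R(\rho^{\otimes n})-\log g_n.
\]
The objective is concave in $Y$ and affine in $\tau$. By Sion's minimax theorem, the minimum over invariant $\tau\in\mc{T}$ can be moved inside the supremum. For invariant $Y$, the maximum $h(Y)$ is attained at an invariant $\tau$. Since $(1-h(Y))\log e\leq-\log h(Y)$, the operators $Y/h(Y)$ prove~\eqref{eq:measured}.

Superadditivity now gives $R(\rho^{\otimes nj})\geq j\,(R(\rho^{\otimes n})-\log g_n)$. Dividing by $j$ and letting $j\to\infty$ yields the second inequality of~\eqref{eq:speed}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
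Apply the instrument to each of $n$ copies, and let $n_x$ count the outcome $x$. By~\cite[Theorem~4]{gmre}, superadditivity of $\underline R$, \eqref{eq:measured}, and~\eqref{eq:speed},
\[
R(\rho^{\otimes n})\geq\mathbb E\,R\Bigl(\bigotimes_x\rho_x^{\otimes n_x}\Bigr)\geq\mathbb E\sum_x\underline R(\rho_x^{\otimes n_x})\geq n\sum_xp_xR_\star(\rho_x)-O(\sqrt n\log n).
\]
Divide by $n$ and use~\eqref{eq:formula}.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}

Analytic families on a strip are also used for converses in~\cite{lami}, and a subharmonic barrier underlies the counterexample of~\cite{collins}.

\begin{proof}
\emph{The bipartite quantities.}
Write $b=(x^2+y^2+z^2)^{1/2}$ and $\eta(b)=h_2(\frac{1+b}2)$. The joint $+1$ eigenspace of $\mathsf{XXXX}$ and $\mathsf{ZZZZ}$ has dimension four. The other three strings in~\eqref{eq:example} preserve it and anticommute pairwise. So this space is the support of $\rho(x,y,z)$, and the entropy of the state is $1+\eta(b)$. Up to signs, the strings that carry the coefficients $x$, $y$, and $z$ are, respectively,
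\[
\{\mathsf{XXII},\mathsf{IIXX},\mathsf{ZZYY},\mathsf{YYZZ}\},\quad
\{\mathsf{YXZI},\mathsf{ZIYX},\mathsf{IZXY},\mathsf{XYIZ}\},\quad
\{\mathsf{ZIZI},\mathsf{IZIZ},\mathsf{XYXY},\mathsf{YXYX}\}.
\]
Tracing out one qubit leaves one string from each set, so every three-qubit marginal has entropy $2+\eta(b)$. The marginals on $12$, $13$, and $14$ have entropies $1+\eta(x)$, $1+\eta(z)$, and $2$.

For $\rho=\rho(\frac12,\frac12,\frac12)$, the hashing inequality $E_{\mathrm D,X|X^c}(\rho)\geq H(\rho_X)-H(\rho)$~\cite{dw} thus gives
\[
\min_mE_{\mathrm D,m}(\rho)\geq r\coloneqq\eta\bigl(\tfrac12\bigr)-\eta\bigl(\tfrac{\sqrt3}2\bigr).
\]
The state $\rho(x,0,0)$ is diagonal in the product of the Bell bases of $12$ and $34$, so it is separable across $12|34$. Likewise, $\rho(0,0,z)$ is separable across $13|24$. Both are pinchings of $\rho(x,y,z)$, so the relative entropies to them are entropy differences. This gives
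\begin{equation}\label{eq:cuts}
R_{\mathrm H}(\rho(x,y,z))\leq\min\{\eta(x),\eta(z)\}-\eta(b).
\end{equation}
With the bipartite Rains bound~\cite{rains}, we obtain $\min_mE_{\mathrm D,m}(\rho)=R_{\mathrm H}(\rho)=r$.

\emph{The strict inequality.}
Suppose that $R_\star(\rho)\geq r$. Let $\sigma=\rho(\frac12,0,0)$. For $\zeta=s+it$, define
\[
f(\zeta)\coloneqq\sigma^{\zeta/2}\rho^{(1-\zeta)/2},\qquad u(\zeta)\coloneqq U_r(f(\zeta))+rs/2,
\]
with powers taken on the common support. The function $u$ is subharmonic on $\CC$, and $u(0)=0$ by~\eqref{eq:threshold}. From $U_r\leq\log\norm\cdot_2$ we get
\begin{equation}\label{eq:quadratic}
u(s+it)\leq\tfrac12\bigl(\log\Tr[\sigma^s\rho^{1-s}]+rs\bigr).
\end{equation}
The right side is independent of $t$. It is $O(s^2)$ near $s=0$, because $D(\rho\|\sigma)=r$. In particular, $u$ is bounded above on the strip $0\leq s\leq1$, and $u\leq0$ on the line $s=0$. On the line $s=1$ we have $ff^\dagger=\sigma$, so $\nu(f)\leq1$ and again $u\leq0$.

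The operator $f(it)$ equals $\sqrt{\rho_t}$ times a unitary on the right, where $\rho_t=\sigma^{it/2}\rho\,\sigma^{-it/2}$. This conjugation fixes $x$ and rotates $(y,z)$ at a nonzero constant speed. Hence $\rho_{t_0}=\rho(\frac12,0,\frac1{\sqrt2})$ for some $t_0$. By~\eqref{eq:cuts}, $R_\star(\rho_{t_0})\leq R_{\mathrm H}(\rho_{t_0})<r$, and~\eqref{eq:threshold} gives $u(it_0)<0$.

By upper semicontinuity, there are $c>0$ and a bounded open interval $S\ni t_0$ such that $u(it')\leq-c$ for $t'\in S$. The maximum principle for subharmonic functions bounded above on the strip gives
\[
u(s+it)\leq-c\int_S\frac{\sin(\pi s)\,dt'}{2(\cosh\pi(t-t')-\cos\pi s)}\leq-c's\qquad(0<s\leq\tfrac12,\ |t|\leq1)
\]
for some $c'>0$. Average $u$ over the circle $|\zeta|=\delta$, using this bound on the right half and~\eqref{eq:quadratic} on the left half. The result is
\[
0=u(0)\leq-c'\delta/\pi+O(\delta^2),
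\]
which is false for small $\delta>0$. Therefore $R_\star(\rho)<r$.
\end{proof}

\end{document}
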